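# How collusion-proof can an anonymous and neutral voting rule be when the number of candidates is large?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Narahari call a profile $c$-collusion-proof if $c$ new voters, whatever their preferences, have no reason to misreport. They showed that familiar rules have few such profiles when there are many candidates. We ask which rule has the most. We fix the number $n>c$ of existing voters, assume impartial culture, and let the number $m$ of candidates grow. We consider anonymous rules that are neutral at every profile without symmetries. For $c\ge 2$, the largest possible fraction of $c$-collusion-proof profiles is

$$(1+o(1))\binom{n-1}{c}^{-n/(n-c)}m^{-c/(n-c)}.$$

It is attained by comparing candidates through trimmed sums of differences of $(n-c)$-th powers of their positions. A suitably tuned $k$-approval rule is within a constant factor of the optimum. For $c=1$, the largest fraction is $m^{-1/(n-1)}$ up to a polylogarithmic factor. Without neutrality, the fraction still tends to zero polynomially for every anonymous Pareto-efficient rule.

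## 1 Introduction

A small committee often has to choose from a very long list, as when a few search engines rank many pages or a panel ranks many applicants. By the Gibbard–Satterthwaite theorem [10, 18], every reasonable rule for this task is sometimes manipulable. The practical question is how often.

Most answers concern few candidates and many voters. Under impartial culture (IC), where ballots are independent and uniform, common rules are then rarely manipulable by small coalitions [14, 16, 19]. Quantitative versions of the Gibbard–Satterthwaite theorem [8, 11, 15] cover all rules that are far from the non-manipulable ones. They bound the probability that an existing voter can manipulate from below by an inverse polynomial. Berker et al. [4] optimize a worst-case measure of manipulability over classes of rules.

Dey and Narahari [6] studied the opposite regime, with few voters and many candidates. To match the computational problem of manipulation, they let the manipulators be *new* voters with arbitrary preferences. They examined plurality, veto, $k$-approval and Borda, and found that the fraction of collusion-proof profiles typically tends to zero. Their one exception is plurality with a single manipulator who wins all ties, and that rule is not anonymous. They left a general result as future work.

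We turn their measure into a design problem: *among rules that treat voters alike and candidates alike, which has the most collusion-proof profiles, and how many does it have?* We know of no earlier work on this question.

### Contributions

Throughout, $n>c\ge1$ are fixed, $m\to\infty$, and profiles follow IC. We call a rule *fair* if it is anonymous and is neutral at every profile without symmetries.

- For $c\ge2$ we determine the optimum over all fair rules, including its leading constant, and give an explicit rule that attains it (Theorems 2 and 3).
- For $c=1$ we determine the optimum up to a polylogarithmic factor (Theorems 2 and 4). Here the new voter may be able to change the winner and still have no reason to lie. Handling this requires a structure lemma for strategy-proof rules on arbitrary dense domains.
- We show that no anonymous Pareto-efficient rule is asymptotically $c$-collusion-proof on candidates in the sense of [6], for any $c$ (Corollary 1). This includes rules with lexicographic tie-breaking.

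**Table 1.** Fraction of $c$-collusion-proof profiles, with $d=n-c$ and $D=\binom{n-1}{c}$.

| Rule | $c=1$ | $c\ge2$ |
|---|---|---|
| Best fair rule | $m^{-1/d}$, up to a polylogarithmic factor | $(1+o(1))D^{-n/d}m^{-c/d}$ |
| $k$-approval, $k=\lceil D^{-1/d}m^{1-1/d}\rceil$ | $\ge(1-o(1))(eD)^{-n/d}m^{-1/d}$ | $\ge(1-o(1))(eD)^{-n/d}m^{-c/d}$ |
| Any anonymous Pareto-efficient rule | $\le m^{-1/(2n)+o(1)}$ | $\le m^{-c/n+o(1)}$ |

The proofs use several standard tools: the Loomis–Whitney and Finner inequalities [12, 7], weak regularity [9], the Cauchy–Schwarz bound for cylinder intersections [1], and option sets [2]. The scale on which we examine the tops of the ballots also appears in Sauermann's work on Condorcet winners [17]. Domains admitting anonymous strategy-proof rules have been studied under richness and tops-only assumptions [5]; our structure lemma assumes density instead.

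## 2 Preliminaries and New Definitions

Let $\mathcal C$ be the set of $m$ candidates and $\mathcal L$ the set of rankings of $\mathcal C$. For $x\in\mathcal L$, let $\mathrm{pos}_x(a)$ be the position of $a$, with $1$ the best, and let $\mathrm{top}_xB$ be the best member of $B\subseteq\mathcal C$. The uniform measure on $\mathcal L$ or on any of its powers is $\mu$. We write $(m)_j$ for the falling factorial, and put

$$d=n-c,\qquad D=\binom{n-1}{c}=\binom{n-1}{d-1},\qquad h=m^{1-1/d},\qquad L=\ln m.$$

Implied constants depend only on $n$, $c$ and explicitly fixed parameters, never on the rule.

A *voting rule* is a map $r:\mathcal L^{n+c}\to\mathcal C$. It is *anonymous* if it depends only on the multiset of ballots. It is *Pareto-efficient* if it never elects a candidate whom all voters rank below one and the same rival.

Anonymity and full neutrality can be incompatible [13], so we ask for neutrality only where it is unproblematic. A profile is *asymmetric* if no non-identity permutation of $\mathcal C$ preserves its multiset of ballots.

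**Definition 1 (Fair rule).** A rule is *fair* if it is anonymous and $r(\sigma P)=\sigma r(P)$ for every asymmetric profile $P$ and every permutation $\sigma$ of $\mathcal C$.

Every anonymous and neutral correspondence has a fair refinement: choose a winner for one multiset in each asymmetric orbit, and transport it along the orbit. See Xia [20] for a general treatment.

### 2.1 Collusion-proof and Decided Profiles

The *menu* of $X\in\mathcal L^n$ is $O(X)=\{r(X,Y):Y\in\mathcal L^c\}$.

**Definition 2 (Collusion-proof profile [6]).** A profile $X$ is *$c$-collusion-proof* if, for every $Y\in\mathcal L^c$, each voter of $Y$ weakly prefers $r(X,Y)$ to every member of $O(X)$. For $c=1$ it is called *strategy-proof*.

**Definition 3 (Decided profile).** A profile $X$ is *decided* for $a$ if $O(X)=\{a\}$.

Let $\mathrm{CP}(r)$ and $\mathrm{Dec}(r)$ be the fractions of $c$-collusion-proof and decided profiles. In [6], a rule defined for all $n$ and $m$ is *asymptotically $c$-collusion-proof on candidates* if $\mathrm{CP}(r)\to1$ as $m\to\infty$ for every sufficiently large fixed $n$.

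**Definition 4 (Trimmed power rule).** Given $n+c$ ballots $x_i$ and candidates $a,b$, list the numbers $\mathrm{pos}_{x_i}(b)^d-\mathrm{pos}_{x_i}(a)^d$. Delete the $c$ largest and the $c$ smallest. Say that $a$ *beats* $b$ if the remaining $d$ numbers have positive sum. A *trimmed power rule* elects the candidate who beats all others whenever there is one.

Such a candidate is unique and Pareto-undominated, so fair Pareto-efficient trimmed power rules exist.

### 2.2 A Product Inequality

Finner's inequality [7] concerns a finite measure $\lambda$ and nonnegative functions $f_j$, each depending on a subset of the coordinates. If every coordinate belongs to exactly $D$ of these subsets, then $\int\prod_j f_j\le\prod_j\|f_j\|_D$. For any $1\le d\le n$, with $D=\binom{n-1}{d-1}$, it gives

$$\Lambda(f):=\int\prod_{I\subseteq[n],\,|I|=d}f(x_I)\,d\lambda^n\ \le\ \Big(\int f^D\,d\lambda^d\Big)^{n/d}.\tag{1}$$

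Here $x_I$ lists the coordinates in $I$ in increasing order. Another special case is the Loomis–Whitney inequality $\mu(G)^{n-1}\le\prod_i\mu(\pi_iG)$, where $G\subseteq\mathcal L^n$ and $\pi_i$ deletes coordinate $i$.

## 3 Results

The lemmas are proved in the appendix.

### 3.1 General Bounds for Decided Profiles

**Proposition 1.** *Every decided profile is $c$-collusion-proof. For $c\ge2$ the converse holds. For $c=1$, a profile $X$ is strategy-proof exactly when $r(X,y)=\mathrm{top}_yO(X)$ for all $y$.*

*Proof.* Only the converse needs an argument. If two new voters have opposite rankings, the outcome must be both the best and the worst member of $O(X)$ in one ranking. Hence $|O(X)|=1$. ∎

**Lemma 1.** *There is a set $\mathcal E\subseteq\mathcal L^n$ with $\mu(\mathcal E)\le n^2(m+1)2^{-m/(n+c)}$ such that $(X,Y)$ is asymmetric for all $X\notin\mathcal E$ and $Y\in\mathcal L^c$. It is invariant under permutations of voters and of candidates.*

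In particular, a fair rule satisfies $O(\sigma X)=\sigma O(X)$ for $X\notin\mathcal E$.

**Theorem 1.** *Let $r$ be anonymous.*

*(a) If no candidate wins with probability more than $p$ on $n+c$ IC ballots, then $\mathrm{Dec}(r)\le p^{c/n}$.*

*(b) If $r$ is fair, then $\mathrm{Dec}(r)\le m^{-c/d}+\mu(\mathcal E)$.*

*Proof.* Let $G_a$ be the set of profiles decided for $a$; in case (b), remove $\mathcal E$ from it. Let $S_a\subseteq\mathcal L^d$ be the projection of $G_a$ to any $d$ coordinates. By anonymity the choice of coordinates is immaterial.

The sets $S_a$ are pairwise disjoint. Indeed, if $(Z,Y)\in G_a$ and $(Z,Y')\in G_b$, then $a=r(Z,Y,Y')=r(Z,Y',Y)=b$. Moreover, (1) gives $\mu(G_a)\le\mu(S_a)^{n/d}$.

In case (a) we have $\mu(G_a)\le p$, so
$$\sum_a\mu(G_a)\le p^{c/n}\sum_a\mu(G_a)^{d/n}\le p^{c/n}\sum_a\mu(S_a)\le p^{c/n}.$$
In case (b) we have $S_{\sigma a}=\sigma S_a$. Hence $\mu(S_a)\le1/m$, and $\sum_a\mu(G_a)\le m^{1-n/d}=m^{-c/d}$. ∎

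### 3.2 Trimmed Power and $k$-Approval Voting Rules

**Lemma 2.** *Let $d\ge2$, and take a fixed number of independent uniform rankings of $m-O(1)$ candidates. Let $K$ be a set of $\Theta(h)$ positions. For distinct $d$-sets $I$ of these rankings, let $R_I\subseteq K^I$ satisfy $|R_I|/h^d\to\rho_I$. Let $N_I$ count the candidates whose vector of positions in the rankings of $I$ lies in $R_I$. Then the $N_I$ converge jointly to independent Poisson variables with means $\rho_I$.*

**Theorem 2.** *Every trimmed power rule satisfies*
$$\mathrm{Dec}(r)\ge(1-o(1))D^{-n/d}m^{-c/d}.$$
*For $k=\lceil D^{-1/d}h\rceil$, the $k$-approval rule with any tie-breaking satisfies*
$$\mathrm{Dec}(r)\ge(1-o(1))(eD)^{-n/d}m^{-c/d}.$$

*Proof.* Call $a$ *stable* in $X$ if it uniquely minimizes $\sum_{i\in I}\mathrm{pos}_{x_i}(a)^d$ for every $d$-set $I\subseteq[n]$. Suppose $a$ is stable, and fix $b\ne a$. Let $\delta_1\le\dots\le\delta_n$ be the existing voters' numbers in Definition 4. After $c$ further numbers are added, the $(c+j)$-th smallest is at least $\delta_j$. The trimmed sum is therefore at least $\delta_1+\dots+\delta_d>0$. Hence $X$ is decided for $a$.

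If $d=1$, then $D=k=1$. Under both rules, profiles with a common top candidate are decided, and they have measure $m^{-c}$.

Now let $d\ge2$. Fix $u\in(0,\infty)^n$ and condition on $\mathrm{pos}_{x_i}(a)=\lceil u_ih\rceil$ for all $i$. The region $\{t\in\mathbb R_+^d:\sum t_i^d\le1\}$ has volume $v=\Gamma(1+1/d)^d$. So the position vectors that tie or defeat $a$ on $I$ number $(v\sum_{i\in I}u_i^d+o(1))h^d$.

Apply Lemma 2 to the other $m-1$ candidates. Each voter belongs to $D$ sets $I$, so the conditional probability that $a$ is stable tends to $\exp(-vD\sum_iu_i^d)$. By Fatou's lemma,
$$\liminf_{m\to\infty}\,(m/h)^n\Pr(a\text{ is stable})\ \ge\ \Big(\int_0^\infty e^{-vDu^d}du\Big)^n=D^{-n/d}.$$
These events are disjoint for different $a$, and $m(h/m)^n=m^{-c/d}$. This proves the first bound.

Under $k$-approval, suppose that all $n$ voters approve $a$ and that no other candidate has $d$ approvals. A rival can reach at most $d-1+c<n$ approvals, so the profile is decided. By Lemma 2, this event has probability
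$$(1+o(1))(k/m)^n\exp\Big(-\tbinom nd/D\Big)=(1+o(1))(eD)^{-n/d}m^{-n/d}.$$
Summing over $a$ finishes the proof. ∎

Hence $k$-approval with this $k$ has the optimal order among fair rules for $c\ge2$. By comparison, plurality needs a candidate with at least $c+1$ votes to be decided, which has probability $O(m^{-c})$.

### 3.3 Optimality of the Trimmed Power Rule

Theorem 1(b) loses a constant because it allows the sets $S_a$ to behave like disjoint boxes. We now show that the relevant boxes must overlap at least as much as independent events do.

A *cylinder* in a product set $A^d$ is a subset whose indicator ignores some coordinate. A *cylinder intersection* is an intersection of cylinders; $d$ of them, one for each ignored coordinate, always suffice.

**Lemma 3.** *Fix $d\ge2$, $\eta>0$ and $M$. Let $K$ be a set of $\lfloor h/\eta\rfloor$ positions, and let $A_b=\{x:\mathrm{pos}_x(b)\in K\}$. For each $b\in\mathcal C$, let $B_b$ be a disjoint union of at most $M$ cylinder intersections in $A_b^d$. Then, uniformly in these choices,*
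$$\mu\Big(\bigcup_bB_b\Big)\le1-\exp\Big(-\sum_b\mu(B_b)\Big)+o(1).$$

**Theorem 3.** *Every fair rule satisfies $\mathrm{Dec}(r)\le(1+o(1))D^{-n/d}m^{-c/d}$. Consequently, for $c\ge2$,*
$$\max_{r\text{ fair}}\mathrm{CP}(r)=(1+o(1))\binom{n-1}{c}^{-n/(n-c)}m^{-c/(n-c)}.$$

*Proof.* The second statement follows from the first, Proposition 1 and Theorem 2. For $d=1$, the first statement is Theorem 1(b). So assume $d\ge2$, which gives $D\ge2$.

Take the sets $S_b$ from the proof of Theorem 1(b). Fix $a$, let $f$ be the indicator of $S_a$, and use the measure $\lambda=m^{1/d}\mu$ on $\mathcal L$. Then
$$\int f\,d\lambda^d\le1,\qquad \mathrm{Dec}(r)\le m^{-c/d}\Lambda(f)+\mu(\mathcal E).$$
It suffices to show that $\Lambda(f)\le D^{-n/d}+o(1)$. Fix $\eta,\varepsilon>0$.

*Step 1: localization.* Let $\deg(x)=\int f(x,\cdot)\,d\lambda^{d-1}$. Since $S_a$ is invariant under permutations fixing $a$, the degree depends only on $\mathrm{pos}_x(a)$. Each position carries $\lambda$-measure $1/h$, and $\int\deg\,d\lambda\le1$. So there is a set $K$ of $\lfloor h/\eta\rfloor$ positions such that $\deg(x)<\eta$ outside $A:=A_a$.

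Fix $x_1\notin A$, and keep only the factors of $\Lambda(f)$ with $1\in I$. By (1) with parameters $n-1$ and $d-1$, their integral over $x_2,\dots,x_n$ is at most
$$\deg(x_1)^{(n-1)/(d-1)}\le\eta^{c/(d-1)}\deg(x_1).$$
The same holds for each coordinate, so
$$\Lambda(f)\le\Lambda(f1_{A^d})+n\eta^{c/(d-1)}.\tag{2}$$

*Step 2: smoothing.* Work with the uniform probability on $A^d$. Start from the trivial partition, and let $w$ be the conditional expectation of $f$ given the current partition. If a cylinder intersection $Q$ has $|\mathbb E(f-w)1_Q|>\varepsilon$, refine the partition by the $d$ cylinders defining $Q$. This increases $\mathbb Ew^2$ by at least $\varepsilon^2$. The process therefore stops with at most $M=2^{d/\varepsilon^2}$ cells, each a cylinder intersection. Put $w=0$ outside $A^d$.

Replace $f1_{A^d}$ by $w$ in $\Lambda$, one factor $I$ at a time. Once the coordinates outside $I$ are fixed, every other factor is a $[0,1]$-valued function that ignores a coordinate of $I$. Their product is thus an average of indicators of cylinder intersections. Each replacement costs at most $\varepsilon\lambda(A)^n\le\varepsilon\eta^{-n}$. By (1),
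$$\Lambda(f1_{A^d})\le\Big(\int w^D\,d\lambda^d\Big)^{n/d}+\binom nd\varepsilon\eta^{-n}.\tag{3}$$

*Step 3: overlap.* For $0<\tau<1$, let $B=\{w>\tau\}$ and $\beta=\lambda^d(B)=m\mu(B)$. The set $B$ is a union of cells. For each $b$, choose $\sigma_b$ with $\sigma_ba=b$ and put $B_b=\sigma_bB$. The sets $S_b\cap B_b=\sigma_b(S_a\cap B)$ are disjoint, so Lemma 3 gives
$$\int_Bw\,d\lambda^d=\int_Bf\,d\lambda^d=\sum_b\mu(S_b\cap B_b)\le1-e^{-\beta}+o(1).$$
Therefore, uniformly in $\tau$,
$$\int(w-\tau)_+\,d\lambda^d\le1-e^{-\beta}-\tau\beta+o(1)\le1-\tau+\tau\ln\tau+o(1).$$
Since $w^D=D(D-1)\int_0^1(w-\tau)_+\tau^{D-2}d\tau$, we obtain
$$\int w^D\,d\lambda^d\le D(D-1)\Big(\frac1{D-1}-\frac1D-\frac1{D^2}\Big)+o(1)=\frac1D+o(1).$$
Combine this with (2) and (3). Let $m\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

The proof suggests why $d$-th powers appear. Inequality (1) is tight for product functions, and Step 3 is tight when $\{w>\tau\}$ has measure $\ln(1/\tau)$. The function $\exp(-v\sum_iu_i^d)$ from Theorem 2 has both properties.

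### 3.4 A Single New Voter

Now let $c=1$. Strategy-proof profiles need not be decided, and the undecided ones can contribute at the leading order.

**Example.** Let $n=2$. Write $T(x)$ for the top $\lceil\sqrt m\rceil$ candidates of $x$, and $\nu(x)$ for the next candidate. Call $x$ and $z$ *linked* if $T(x)\cap T(z)=\emptyset$, $\nu(x)\in T(z)$ and $\nu(z)\in T(x)$. When two of the three ballots are linked, let the third voter choose between $\nu(x)$ and $\nu(z)$. This is consistent: if $z$ is linked to both $x$ and $y$, both instructions elect $\nu(z)$. Linked profiles are strategy-proof and undecided, and they have measure $(e^{-1}+o(1))/m$.

Let $T_q(x)$ be the set of candidates in the first $\lfloor qm\rfloor$ positions of $x$, with $T_q(x)=\mathcal C$ for $q\ge1$. For fixed $B\subseteq\mathcal C$ and uniform $x$, the count $\xi=|B\cap T_q(x)|$ is hypergeometric. We use the standard bounds
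$$\mathbb Ee^{\xi}\le e^{2q|B|},\qquad \Pr\big(\xi\le q|B|/4\big)\le e^{-q|B|/16}\quad\text{if }q\le1\text{ and }q|B|\ge2.\tag{4}$$

**Lemma 4.** *Let $F\subseteq\mathcal L$ have $\mu(F)\ge m^{-5}$, and let $\theta\ge4q$. At most $10L/\theta$ candidates lie in $T_q(x)$ for at least a $\theta$ fraction of the $x\in F$.*

The next lemma describes anonymous strategy-proof two-voter rules on an arbitrary dense domain. Put $\kappa=2\lceil L^2\rceil$.

**Lemma 5.** *Let $m$ be large and $\mu(F)\ge m^{-4}$. Suppose nonempty sets $O(x)\subseteq\mathcal C$ satisfy $\mathrm{top}_xO(y)=\mathrm{top}_yO(x)$ for all $x,y\in F$. Then there are $F'\subseteq F$ with $|F'|\ge|F|/L^{O(1)}$, a set $U\subseteq\mathcal C$ and a candidate $a$ with the following property. For every $x\in F'$, we have $a\in O(x)\subseteq U$, and $a$ is among the best $\kappa$ members of $U$ according to $x$.*

**Theorem 4.** *Let $c=1$ and $n\ge2$, and let $r$ be anonymous.*

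*(a) If no candidate wins with probability more than $p$ on $n+1$ IC ballots, then $\mathrm{CP}(r)\le p^{1/(2n)}L^{O(1)}$.*

*(b) If $r$ is fair, then $\mathrm{CP}(r)\le m^{-1/(n-1)}L^{O(1)}$.*

*Proof.* Let $G$ be the set of strategy-proof profiles, with $\mathcal E$ removed in case (b). We may assume that $m$ is large and that $\mu(G)\ge m^{-2}$, noting that $p\ge1/m$. We shrink $G$ a bounded number of times. Each time we keep an $L^{-O(1)}$ fraction or discard measure at most $m^{-4}$. It thus suffices to bound the measure of the final set. We write $\alpha$ for the measure of the current set, and $X_{-i}$ for $X$ without ballot $i$.

*Step 1: labels.* For $i=1,\dots,n$ in turn, split $G$ into fibres according to $Z=X_{-i}$. Discard the fibres of measure below $m^{-4}$ in $\mathcal L$. For $x,y$ in one fibre, anonymity and Proposition 1 give
$$\mathrm{top}_yO(Z,x)=r(Z,x,y)=r(Z,y,x)=\mathrm{top}_xO(Z,y).$$
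Apply Lemma 5 to each fibre, and keep the subsets it provides. This defines a candidate $a_i$ and a set $U_i$, both functions of $X_{-i}$.

Keep the dyadic class $s_i\le|U_i|<2s_i$ of largest measure, and put $q_i=L^3/s_i$. By (4), the best $\kappa$ members of $U_i$ lie in $T_{q_i}(x_i)$ except on a set of measure $e^{-L^3/16}$, which we discard. Now every $X\in G$ satisfies, for all $i$,
$$a_i\in O(X)\subseteq U_i,\qquad |U_i|<2s_i,\qquad a_i\in T_{q_i}(x_i).\tag{5}$$
Since $a_i$ does not depend on $x_i$, the last condition gives $\alpha\le q_i$. Thus
$$s_i\le L^3/\alpha.\tag{6}$$

In case (b), permutations of candidates act freely on the tuples $X_{-i}$. We make our choices at one tuple per orbit and transport them. Then $G$ remains invariant under relabelling, and the $a_i$ commute with relabelling.

*Step 2: proof of (a).* Let $G_b=\{X\in G:a_1=b\}$ and $s=2L^3/\alpha$. At a profile in $G_b$, a uniform new voter elects $b$ with probability $1/|O(X)|\ge1/s$. Hence $\mu(G_b)\le sp$.

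By (5) and (6), we have $\sum_b\mu(\pi_1G_b)\le1$, and $\sum_b\mu(\pi_iG_b)\le s$ for $i>1$. The Loomis–Whitney and Hölder inequalities give
$$\alpha\le(sp)^{1/n}\sum_b\mu(G_b)^{(n-1)/n}\le(sp)^{1/n}s^{(n-1)/n}=2L^3p^{1/n}/\alpha.$$
This proves (a). From now on $r$ is fair.

*Step 3: two labels cannot both be hard to predict.* For $i\ne j$, let $N_{ij}$ be the largest number of values that $a_j$ takes on $G$ when $X_{-i}$ is fixed. By (5), $N_{ij}\le2s_i$. We shrink $G$ so that
$$N_{ij}N_{ji}\le L^{O(1)}/\alpha\qquad\text{for all }i\ne j.\tag{7}$$

Fix an ordered pair $(i,j)$, and let $W$ denote the ballots other than $x_i$ and $x_j$. Recall that $a_j$ is a function of $(W,x_i)$. Define
$$E^{ij}_{W,b}=\{x_i:a_j(W,x_i)=b\}.$$
Let $B^{ij}_{W,b}$ be the set of candidates lying in $T_{q_i}(x)$ for at least a $4q_i$ fraction of the $x\in E^{ij}_{W,b}$.

Discard the profiles with $\mu(E^{ij}_{W,a_j})<m^{-5}$. They have measure at most $m^{-4}$. For the remaining pairs $(W,b)$, Lemma 4 gives $2q_i|B^{ij}_{W,b}|\le5L$. By (4) and Markov's inequality,
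$$\mu\{x:|B^{ij}_{W,b}\cap T_{q_i}(x)|>10L\}\le m^{-5}.$$
After discarding a further measure $m^{-4}$, the list $B^{ij}_{W,a_j}\cap T_{q_i}(x_i)$ has at most $10L$ members throughout $G$. This list depends only on $X_{-j}$.

Do this for all ordered pairs. Then shrink $G$ so that each statement "$a_i\in B^{ij}_{W,a_j}$" and each statement "$a_i=a_j$" has a constant truth value on $G$. All these operations preserve invariance under relabelling.

If $a_i\in B^{ij}_{W,a_j}$ holds, then $N_{ji}\le10L$, and (7) follows from (6). The same applies with $i$ and $j$ exchanged.

Suppose both statements fail. For fixed $W$, the pairs $(x_i,x_j)$ giving a profile in $G$ with $(a_i,a_j)=(a,b)$ have measure at most
$$4q_i\,\mu(E^{ij}_{W,b})\cdot4q_j\,\mu(E^{ji}_{W,a}).$$
Summing over $a$ and $b$ yields $\alpha\le16q_iq_j=16L^6/(s_is_j)$. Since $N_{ij}N_{ji}\le4s_is_j$, (7) follows again.

*Step 4: proof of (b).* Suppose there are $t$ distinct labels among $a_1,\dots,a_n$. Let $R\subseteq[n]$ contain one index for each. For a tuple $\mathbf b$ of $t$ distinct candidates, let
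$$G_{\mathbf b}=\{X\in G:(a_j)_{j\in R}=\mathbf b\}.$$
By invariance, $\mu(G_{\mathbf b})=\alpha/(m)_t$, and $\mu(\pi_iG_{\mathbf b})$ does not depend on $\mathbf b$. A given $X_{-i}$ belongs to at most $\prod_{j\in R:\,a_j\ne a_i}N_{ij}$ of the projections $\pi_iG_{\mathbf b}$. The Loomis–Whitney inequality therefore gives
$$\alpha^{n-1}(m)_t\le\prod_{i=1}^n\ \prod_{j\in R:\,a_j\ne a_i}N_{ij}.$$
The factors with $i\in R$ form $\binom t2$ pairs, each bounded by (7). The other $(n-t)(t-1)$ factors are each bounded by (6). Also
$$\binom t2+(n-t)(t-1)=(t-1)(n-t/2)\le(t-1)(n-1).$$
Thus $\alpha^{t(n-1)}(m)_t\le L^{O(1)}$, which proves (b). ∎

Hence, by Theorem 2, the best fair rule has a fraction $m^{-1/(n-1)}$ of strategy-proof profiles, up to a polylogarithmic factor.

**Corollary 1.** *For fixed $n>c$, every anonymous Pareto-efficient rule satisfies $\mathrm{CP}(r)\le m^{-c/n+o(1)}$ if $c\ge2$, and $\mathrm{CP}(r)\le m^{-1/(2n)+o(1)}$ if $c=1$. In particular, no such rule is asymptotically $c$-collusion-proof on candidates.*

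*Proof.* Under $n+c$ independent uniform rankings, the expected number of Pareto-undominated candidates is $O(L^{n+c-1})$ [3]. By symmetry, each candidate wins with probability at most $L^{O(1)}/m$. Apply Proposition 1 with Theorem 1(a), or Theorem 4(a). ∎

## 4 Discussion and Future Work

For a fixed electorate under IC, the negative results of [6] reflect a general obstruction: no fair rule avoids polynomial decay. The rate still depends strongly on the rule. With $n=10$ and $c=2$, plurality has a fraction $O(m^{-2})$ of collusion-proof profiles, whereas the optimum is $(36^{-5/4}+o(1))m^{-1/4}$.

We have not found the leading constant for $c=1$. We do not know whether the logarithmic factor in Theorem 4(b) can be removed, or whether undecided profiles can improve on the trimmed power rule.

Definition 2 is demanding for coalitions. Suppose one asks only that no single new voter can gain, whatever the other $c-1$ report. Theorem 4(b), applied with $n+c-1$ existing voters, still bounds the fraction by $m^{-1/(n+c-2)+o(1)}$ for fair rules. The optimal exponent for this weaker requirement is open when $c\ge2$.

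## A Appendix

**Proof of Lemma 1.** Let $\mathcal E$ consist of the profiles with $x_j=\sigma x_i$ for some $i\ne j$ and some $\sigma$ of order at most $n+c$. This set has the required invariance.

Such a $\sigma$ has at least $m/(n+c)$ cycles. A uniform permutation satisfies $\mathbb E\,2^{\#\text{cycles}}=m+1$. Markov's inequality and a union bound give the estimate on $\mu(\mathcal E)$.

Suppose $\sigma\ne\mathrm{id}$ preserves the multiset $(X,Y)$. Permutations act freely on rankings, so $\sigma$ has order at most $n+c$. Both $X$ and $\sigma X$ are submultisets of size $n$ in a multiset of size $n+c<2n$. Hence $\sigma x_i=x_j$ for some $i,j$, and necessarily $i\ne j$. So $X\in\mathcal E$. ∎

**Proof of Lemma 2.** Consider a mixed factorial moment $\mathbb E\prod_I(N_I)_{j_I}$, and put $j=\sum_Ij_I$. Expand it over the choices of $j$ candidates and their position vectors.

First take the terms with $j$ distinct candidates. If no position in any ballot is used twice, the term has probability $(1+o(1))m^{-dj}$; otherwise it has probability zero. Only $O(|K|^{dj-1})=o(h^{dj})$ choices of position vectors use a position twice. Since $h^d=m^{d-1}$, these terms contribute $\prod_I\rho_I^{j_I}+o(1)$.

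In a term with $j'<j$ distinct candidates, some candidate serves two different sets $I$. That candidate has a position in $K$ on at least $d+1$ ballots. Such terms contribute $O\big(m^{j'}(|K|/m)^{dj'+1}\big)=o(1)$. The method of moments completes the proof. ∎

**Proof of Lemma 3.** Suppose the inequality fails by a fixed amount along a sequence with $m\to\infty$. For uniform $Z\in\mathcal L^d$, put
$$N=\#\{b:Z\in A_b^d\},\qquad V=\#\{b:Z\in B_b\}\le N.$$
Let $\rho=\eta^{-d}$ and $\mathrm{Po}(\ell)=e^{-\rho}\rho^\ell/\ell!$. We have $\mathbb E(V)_j\le\mathbb E(N)_j\le\rho^j$. Pass to a subsequence on which $\mathbb E(V)_j\to y_j$ for every $j$. We claim that for $\ell\ge j$,
$$\mathbb E\big[(V)_j1_{N=\ell}\big]\to y_j\,\mathrm{Po}(\ell-j).\tag{8}$$

Fix distinct candidates $b_1,\dots,b_j$, let $A'=\bigcap_iA_{b_i}$, and condition on $Z\in(A')^d$. The ballots remain independent. In each of them, the other candidates with positions in $K$ form a uniform $(|K|-j)$-subset of the remaining $m-j$ candidates. The size of the intersection of these $d$ subsets is $N-j$.

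Put $\phi=1_{N=\ell}-\mathrm{Po}(\ell-j)$. For any cylinder intersection $Q$ in $(A')^d$, applying Cauchy–Schwarz once in each coordinate gives
$$|\mathbb E\,\phi1_Q|^{2^d}\le\mathbb E\prod_{\omega\in\{0,1\}^d}\phi(z_1^{\omega_1},\dots,z_d^{\omega_d}),$$
where the $2d$ ballots $z_i^0,z_i^1$ are independent and uniform in $A'$. By Lemma 2, the $2^d$ intersection sizes on the right converge to independent Poisson variables of mean $\rho$. So the right side tends to zero. It depends neither on $Q$ nor on the chosen candidates.

The set $B'=\bigcap_iB_{b_i}$ is a disjoint union of at most $M^j$ such sets $Q$. Hence
$$\mu\big(B'\cap\{N=\ell\}\big)=\mathrm{Po}(\ell-j)\,\mu(B')+o\big(\mu((A')^d)\big).$$
Summing over $(b_1,\dots,b_j)$ proves (8).

By Lemma 2, $\Pr(N=\ell)\to\mathrm{Po}(\ell)$. Pass to a further subsequence on which, for every $\ell$, the law of $V$ given $N=\ell$ converges to that of some $V_\ell\in\{0,\dots,\ell\}$. By (8),
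$$\mathbb E(V_\ell)_j=(\ell)_j\,y_j/\rho^j.$$
So, as $\ell\to\infty$, the variables $V_\ell/\ell$ converge in law to some $\Theta\in[0,1]$ with $\mathbb E(\rho\Theta)^j=y_j$ for all $j$. Inclusion–exclusion, dominated convergence and Jensen's inequality now give
$$\Pr(V=0)=\sum_j\frac{(-1)^j\mathbb E(V)_j}{j!}\ \longrightarrow\ \mathbb Ee^{-\rho\Theta}\ge e^{-y_1}.$$
Since $\sum_b\mu(B_b)=\mathbb EV\to y_1$, this is a contradiction. ∎

**Proof of Lemma 4.** Let $B$ be the set of these candidates, and let $\xi=|B\cap T_q(x)|$. By Jensen's inequality and (4),
$$\theta|B|\le\mathbb E_{x\in F}\,\xi\le\ln\mathbb E_{x\in F}\,e^\xi\le5L+2q|B|\le5L+\theta|B|/2.\qquad∎$$

**Proof of Lemma 5.** Write $g(x,y)=\mathrm{top}_xO(y)=\mathrm{top}_yO(x)$. This candidate lies in $O(x)\cap O(y)$. For $E\subseteq F$, let $U(E)=\bigcup_{x\in E}O(x)$.

First keep the largest dyadic class $s\le|O(x)|<2s$. Within that class, choose a nonempty subset $E$ maximizing $|E|/|U(E)|^{1/L}$, and rename it $F$. These two steps lose a factor of at most $2eL$, so now $\mu(F)\ge m^{-5}$. With $U=U(F)$, maximality gives
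$$|U(E)|\ge(|E|/|F|)^L\,|U|\qquad\text{for all }E\subseteq F.\tag{9}$$

Let $P(x)$ be the set of the best $\kappa$ members of $U$ according to $x$, or all of $U$ if $|U|<\kappa$. By the pigeonhole principle, it suffices to find a set $H$ of size $L^{O(1)}$ that meets $O(x)\cap P(x)$ for an $L^{-O(1)}$ fraction of the $x\in F$.

The candidate $\mathrm{top}_xU$ lies in some $O(y)$. It therefore equals $g(x,y)$ and lies in $O(x)$. So if $|U|\le\kappa^2$, we can take $H=U$. Assume $|U|>\kappa^2$. For independent uniform $x,y\in F$, put
$$\delta=\Pr\big(O(y)\cap P(x)\ne\emptyset\big)=\Pr\big(g(x,y)\in P(x)\big).$$

*Case 1: $\delta\ge L^{-2}$.* Put $\theta=1/(2\kappa L^2)$. Let $H$ consist of the candidates $b$ such that $\Pr_y(g(x,y)=b)\ge\theta$ for some $x\in F$.

At least a $\delta/2$ fraction of the $x$ satisfy $\Pr_y(g(x,y)\in P(x))\ge\delta/2$. For each such $x$, the set $H$ meets $O(x)\cap P(x)$. It remains to bound $|H|$.

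Each member of $H$ lies in at least a $\theta$ fraction of the sets $O(y)$, so $|H|\le2s/\theta$. This suffices if $s\le8L^2/\theta$.

Otherwise let $q=L^2/s$, so that $4q\le\theta/2$. For fixed $x$, (4) shows that $O(x)$ misses $T_q(y)$ for at most a fraction $m^5e^{-L^2/16}\le\theta/2$ of the $y\in F$. For all other $y$ we have $g(x,y)\in T_q(y)$. Thus each member of $H$ lies in $T_q(y)$ for at least a $\theta/2$ fraction of the $y\in F$. Lemma 4 gives $|H|\le20L/\theta$.

*Case 2: $\delta<L^{-2}$.* Let $H$ consist of the candidates lying in $P(x)$ for at least a $1/(10\kappa)$ fraction of the $x\in F$. Then $|H|\le10\kappa^2$. Call $x$ *bad* if $H\cap O(x)\cap P(x)=\emptyset$. Suppose, for a contradiction, that at least $9/10$ of $F$ is bad.

Call $y$ *light* if $\Pr_x(O(y)\cap P(x)\ne\emptyset)\le L^{-1/2}$. By Markov's inequality, at most an $L^{-3/2}$ fraction of $F$ is not light. By (9), the sets $O(y)$ with $y$ light cover a $1-o(1)$ fraction of $U$. For each covered candidate $b$, fix a light $y_b$ with $b\in O(y_b)$.

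For uniform $x\in F$, list $U$ in the order of $x$ as $u_1,u_2,\dots$. The law of $(u_1,\dots,u_\kappa)$ has relative entropy at most $5L$ with respect to the uniform law on tuples of distinct members of $U$. Apply the chain rule to consecutive pairs. For some even $j\le\kappa-2$, the pair $(u_{j+1},u_{j+2})$ has conditional relative entropy at most $10L/\kappa=o(1)$ given $\mathbf u=(u_1,\dots,u_j)$.

By Pinsker's inequality and $\kappa/|U|=o(1)$, the law of $(\mathbf u,u_{j+1},u_{j+2})$ is within $o(1)$ in total variation of the law of $(\mathbf u,b,b')$. Here $b$ and $b'$ are uniform in $U$, independent of each other and of $\mathbf u$.

Draw such $\mathbf u,b,b'$, together with an independent copy $\mathbf u'$ of $\mathbf u$. Consider three events.

1. Some bad $x$ begins, within $U$, with $(\mathbf u,b,b')$, and some bad $x'$ begins with $(\mathbf u',b',b)$. This fails with probability at most $2/10+o(1)$.
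2. Both $b$ and $b'$ are covered, $O(y_{b'})$ avoids $\mathbf u$ and $b$, and $O(y_b)$ avoids $\mathbf u'$ and $b'$. This fails with probability $o(1)$. Indeed, $(\mathbf u,b)$ is independent of $b'$ and is within $o(1)$ of the law of $(u_1,\dots,u_{j+1})$, while $y_{b'}$ is light. The other half is symmetric.
3. Every common member of $\mathbf u$ and $\mathbf u'$ lies in $H$. This fails with probability at most $\kappa/(10\kappa)=1/10$.

So there is an outcome in which all three hold. In it, $g(x,y_{b'})=b'$, which gives $b'\in O(x)$. Likewise $b\in O(x')$. Therefore
$$g(x,x')=\mathrm{top}_xO(x')\in\mathbf u\cup\{b\},\qquad g(x,x')=\mathrm{top}_{x'}O(x)\in\mathbf u'\cup\{b'\}.$$
The sequences in the first event have distinct entries, so $b\notin\mathbf u'\cup\{b'\}$ and $b'\notin\mathbf u\cup\{b\}$. Hence $g(x,x')$ is a common member of $\mathbf u$ and $\mathbf u'$. It lies in $H\cap O(x)\cap P(x)$, although $x$ is bad.

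This contradiction shows that at least a tenth of $F$ is not bad, as required. ∎
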